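# Square-Root Regret in Polynomial Time for Switching Latent Bandits with an Arbitrary Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose reward distributions are selected by a hidden Markov chain. The distributions are known and the transition matrix is not. Russo, Metelli and Restelli (2024) gave an efficient algorithm with regret of order $T^{2/3}$ against the belief-based oracle. They assume that the observation matrix has full column rank and that every transition probability is bounded away from zero. We remove the second assumption and reach the optimal exponent. One polynomial-time algorithm has regret $\widetilde{\mathcal O}(\sqrt T)$ on every finite Markov chain, without knowing any parameter of the chain. For every fixed $c>0$, its regret is at most $T^{1/2+c}$ times a polynomial in the problem size, the conditioning of the observation matrix and a hitting time. In this generality the filter need not forget its past, and small estimation errors can grow to constant size. The algorithm finds by simulation the stretches of its own behaviour that amplify errors, and replays them in the environment to measure those errors.

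## 1 Introduction

Many decision problems move between a few regimes that cannot be observed directly. Switching Latent Bandits model this with one known bandit instance per regime and an unknown Markov chain over the regimes. The learner competes with an oracle that knows the chain and pulls the best arm under its current belief.

The SL-EC algorithm of Russo et al. (2024) estimates the transition matrix once and then acts greedily. Their Theorem 6.1 bounds its regret by $\mathcal O(T^{2/3})$. The proof needs all transition probabilities to be at least $\epsilon>0$, so that beliefs are Lipschitz in the transition matrix uniformly in time. This excludes cycles, birth–death chains and every other chain with a forbidden move.

**Contributions.**

- We give a polynomial-time algorithm with regret $\widetilde{\mathcal O}(\sqrt T)$ for every transition matrix (Theorem 6.1). The only assumption is the rank condition of Russo et al. (2024), under which individual arms may be uninformative. The exponent is optimal (Proposition 6.1).
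- We give an estimation procedure that refines the transition matrix in the directions to which the current policy is sensitive. It is called only $\mathcal O(S^2\log(ST/\delta))$ times (Lemma 6.1).
- We show that first-order bounds on dyadic time intervals control the entire Taylor expansion of the filter (Lemmas 6.2 and A.1). This takes the place of the uniform Lipschitz bound.

## 2 Related Works

**Bandits with hidden Markov states.** The table lists the closest guarantees.

| | Zhou et al. (2021) | Russo et al. (2024) | Russo et al. (2025) | This paper |
|---|---|---|---|---|
| Known observation model | No | Yes | Yes | Yes |
| Minimum transition probability | Yes | Yes | Yes | **No** |
| Rank condition | Arms jointly | Arms jointly | Each action | Arms jointly |
| Benchmark | Optimal policy | Belief oracle | Optimal policy | Belief oracle |
| Computation | Planning oracle | Polynomial | Planning oracle | **Polynomial** |
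| Regret | $\widetilde{\mathcal O}(T^{2/3})$ | $\mathcal O(T^{2/3})$ | $\widetilde{\mathcal O}(\sqrt T)$ | $\widetilde{\mathcal O}(\sqrt T)$ |

Li and Stoltz (2026) treat a contextual model in which beliefs come from exogenous contexts, under a forgetting condition.

**Computation.** If running time is unrestricted, the reduction of Foster and Rakhlin (2020) can be paired with a mixture over all transition matrices. Such mixtures predict hidden Markov processes without any mixing condition, but the known way to evaluate them takes time $T^{\mathcal O(S^2)}$ (Han, Jiang and Wu, 2024). Our contribution is to obtain the square-root rate in time polynomial in both $S$ and $T$. We keep the rank condition because learning general hidden Markov models is as hard as learning noisy parities (Mossel and Roch, 2005).

**Borrowed ideas.**

- Our two-probe estimator extends that of Russo et al. (2024) by inserting a stretch of play between the probes.
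- Arms are chosen by inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020).
- The determinant argument is the one used for barycentric spanners (Awerbuch and Kleinberg, 2008).
- The dyadic recursion is inspired by rough path estimates (Lyons, 1998).
- Analytic continuation of filters appears in Han and Marcus (2006), under positivity conditions.
- Forgetting under informative observations is due to Golowich, Moitra and Rohatgi (2023). We prove the version we need by an exterior-product argument in the manner of Benoist et al. (2019).

## 3 Switching Latent Bandits

### 3.1 Problem Formulation

There are $S\ge2$ states, $I$ arms and $V$ reward values in $[0,1]$. The hidden states $s_1,s_2,\dots$ form a Markov chain with unknown initial law and unknown transition matrix $P$. In round $t$ the learner pulls $a_t$ and observes reward $r_t$ with probability $O((a_t,r_t),s_t)$. The matrix $O\in\mathbb R^{IV\times S}$ is known. The vector $\mu(a)\in[0,1]^S$ lists the mean rewards of arm $a$.

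### 3.2 Belief and Regret

The belief $b_t$ is the conditional law of $s_t$ given the learner's earlier arms and rewards. The regret against the belief-based oracle is
$$
\mathfrak R(T)=\sum_{t=1}^T\Big(\max_a\langle\mu(a),b_t\rangle-\langle\mu(a_t),b_t\rangle\Big).
$$
Using $r_t$ in place of its conditional mean changes this by $\mathcal O(\sqrt{T\log(2/\delta)})$ with probability $1-\delta$.

Throughout, $T\ge2$, $\delta\in(0,1)$ and $W=100ST/\delta$. We write $u$ for the uniform law on states, $U=\mathbf 1u^\top$ and $d=S(S-1)$. The letter $C$ denotes absolute constants. Running time counts arithmetic operations and random draws.

## 4 Assumptions

**Assumption 4.1.** $O$ has full column rank. We set $\sigma=\min\{1,\sigma_{\min}(O)\}$ and $B=I\sqrt S/\sigma$.

This is Assumption 4.2 of Russo et al. (2024). We assume nothing about $P$. It enters the bound through the following quantity, which the learner does not know.

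**Definition 4.1.** $H$ is the smallest positive integer for which both statements hold:

1. From every state, some recurrent state is visited in the next $H$ steps with probability at least $1/2$.
2. From every recurrent state, any given state of its class is visited in the next $H$ steps with probability at least $1/2$.

Every finite chain has $H<\infty$. If all entries of $P$ are at least $\epsilon$, then $H\le\lceil1/\epsilon\rceil$.

**Example.** A small $H$ does not make the filter stable. Take states $(i,j)\in\{\pm1\}^2$. The next coordinate $i'$ is uniform, and $j'=ji'$ with its sign flipped with probability $p$. Then $P^2=U$, so $H\le6$. Let arm 1 reveal only $i$, and let arm 2 reveal the state. After one pull of arm 2 and $t$ pulls of arm 1, the belief mean of $ij$ has modulus $(1-2p)^{t+1}$. The models with parameters $0$ and $p$ differ by at most $p$ entrywise, yet their beliefs differ by a constant after $1/p$ rounds.

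## 5 Proposed Approach

Sections 5.1–5.4 describe the method for irreducible chains. Section 5.5 adds a preliminary step for general chains.

### 5.1 Probes, Epochs and Parameters

A *probe* pulls a uniformly random arm, observes $x=(a,r)$ and returns $\xi=I\,O^\dagger e_x$. It satisfies
$$
\mathbb E[\xi\mid s_t]=e_{s_t},\qquad \|\xi\|_1\le B. \tag{1}
$$
For $x=(a,r)$, let $G_x=\mathrm{diag}(O(x,\cdot))$. For a word $y=x_1\cdots x_{\ell-1}$ and a matrix $Q$, let
$$
M^Q(y)=QG_{x_1}Q\cdots G_{x_{\ell-1}}Q .
$$
The empty word gives $M^Q=Q$.

The learner maintains a polytope $\mathcal K$ of stochastic matrices. It also maintains a basis $c_1,\dots,c_d$ of the linear functionals on matrices with zero row sums, such that $|c_j(Q-Q')|\le1$ for all $Q,Q'\in\mathcal K$. Initially $\mathcal K$ contains all stochastic matrices, and the $c_j$ read the entries outside the last column.

These objects are fixed during an *epoch*. The learner picks $\widehat P\in\mathcal K$, computes the dual basis $E_1,\dots,E_d$, and sets
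$$
Q(z)=\widehat P+\sum_jz_jE_j,\qquad X_E(y)=\frac{\mathrm d}{\mathrm dt}M^{\widehat P+tE}(y)\Big|_{t=0}.
$$
If $P\in\mathcal K$, then $P=Q(z^*)$ with $\|z^*\|_\infty\le1$.

For $\rho\ge2$, put $k=\lceil3\log W/\log\rho\rceil$ and $D=\binom{d+k}{k}$. We take $\rho$ to be the power of two in $[2,W]$ that minimizes $\rho+\sqrt D$. Let $L$ be the smallest power of two with $L\ge\max\{2,\sqrt T/\rho\}$, and set
$$
\theta=\frac1{1000\,Sd^2\rho\log_2T},\qquad \tau_\ell=\theta\sqrt{\ell/L},\qquad m=\lceil512B^2S^8\rceil\lceil3\log_2W\rceil,
$$
$$
J=\Big\lceil d\log_2\frac{16\sqrt d\,L^{3/2}}{\theta}\Big\rceil,\qquad \eta=\sqrt{\frac{IT}{JD\log W}} .
$$

### 5.2 The Block Policy

An epoch consists of *blocks* of at most $L$ rounds. A *history* $h$ is the word observed since the current block began. Using multi-indices $\gamma$, define the polynomials
$$
\alpha_h(z)=u^\top M^{Q(z)}(h)=\sum_\gamma\alpha_{h,\gamma}z^\gamma,\qquad p_h(z)=\alpha_h(z)\mathbf 1=\sum_\gamma p_{h,\gamma}z^\gamma .
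$$
Call $h$ *regular* if
$$
\sum_{1\le|\gamma|\le k}\rho^{|\gamma|}|p_{h,\gamma}|<p_{h,0}/2. \tag{2}
$$
For regular $h$, let $\phi(h,a)\in\mathbb R^D$ list the Taylor coefficients at $0$, up to degree $k$, of $\alpha_h(z)\mu(a)/p_h(z)$.

The block policy $\psi$ pulls a uniform arm if $|h|<m$ or $h$ is irregular. Otherwise it plays an *exploitation round*:

1. Compute a prediction $\widehat f(a)$ from $\phi(h,a)$ with the forecaster of Proposition B.1, trained on the earlier exploitation rounds of the epoch.
2. Let $\widehat a$ maximize $\widehat f$. Pull each $a\ne\widehat a$ with probability $1/\big(I+\eta(\widehat f(\widehat a)-\widehat f(a))\big)$, and pull $\widehat a$ otherwise.

Given the data available when the block starts, $\psi$ is a known policy on all histories of length below $L$. It can therefore be simulated or replayed from any history, using a copy of the forecaster. We write $\psi(y\mid h)$ for the product of its arm probabilities along $y$ after $h$.

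### 5.3 The Sensitivity Test

A *node* is a pair $(h,\ell)$ in which $\ell$ is a power of two dividing $|h|$, and $|h|+\ell\le L$. The nodes *below* it are the nodes $(hy',\ell')$ with $\ell'<\ell$ and $|y'|<\ell$. Its *widths* are
$$
w_{s,j}(h,\ell)=\sum_{|y|=\ell-1}\psi(y\mid h)\,\|e_s^\top X_{E_j}(y)\|_1 .
$$
A node is *bad* if one of its widths exceeds $2\tau_\ell$.

To *test* a node, estimate each width within $\tau_\ell/2$, and *flag* $(h,\ell,s,j)$ if the estimate exceeds $3\tau_\ell/2$. Accurate estimates flag every bad node, and every width they flag is at least $\tau_\ell$.

Tests use no real rounds. For $\ell=1$ the widths equal $\|e_s^\top E_j\|_1$ and are computed exactly. For $\ell>1$ we use importance sampling. Let $Q^\circ=(1-1/L)\widehat P+U/L$, and let
$$
\mathsf q_{h,\ell,s}(y)=\psi(y\mid h)\,e_s^\top M^{Q^\circ}(y)\mathbf 1 .
$$
This law is sampled by simulating $\psi$ on the chain $Q^\circ$. Expanding $M^{Q^\circ}$ and keeping the terms with at most one factor $U$ gives, entrywise,
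$$
M^{\widehat P}(y)\le4M^{Q^\circ}(y),\qquad |X_E(y)|\le4SL\|E\|_{\max}M^{Q^\circ}(y). \tag{3}
$$
Thus the importance weights are bounded.

### 5.4 Transition Model Estimation

A flag identifies a stretch of play that amplifies the remaining uncertainty. The following procedure turns it into a measurement. Here $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Estimation Procedure.** Input: a flag $(h,\ell,s,j)$.
>
> 1. **Descent.** If $\ell>1$, draw $\lceil12000\,SL\tau_1^{-1}\log W\rceil$ words from $\mathsf q_{h,\ell,s}$. Test all nodes below $(h,\ell)$ that lie along these words. If one is flagged, restart with that flag.
> 2. **Simulation.** Put $v(y)=\mathrm{sign}(X_{E_j}(y)^\top e_s)$ and
> $$\Lambda(A)=\sum_y\psi(y\mid h)\,e_s^\top A(y)v(y),\qquad \lambda(E)=\Lambda(X_E).$$
> Compute $\widehat\Lambda_0$ within $\tau_\ell/100$ of $\Lambda(M^{\widehat P})$. Compute a functional $\widehat\lambda$ whose $S^2$ coefficients are within $\tau_\ell/(100S^2)$ of those of $\lambda$. For $\ell=1$, compute both exactly.
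> 3. **Replay.** For $H'=1,2,4,\dots$, run $n=\lceil C_0B^4H'^2\tau_\ell^{-2}\log W\rceil$ trials in the real environment. A trial waits a uniform number of rounds in $\{0,\dots,H'-1\}$ and makes a probe $\xi$. It then follows $\psi(\cdot\mid h)$ for $\ell-1$ rounds, observing $y$, and makes a probe $\xi'$. Stop at the first $H'$ with $\sum_i\xi_i(s)\ge n/(4H')$, and set
> $$\widehat\Lambda=\frac{\sum_i\xi_i(s)\langle\xi_i',v(y_i)\rangle}{\sum_i\xi_i(s)} .$$
> 4. **Cut.** Add the constraint $|\widehat\lambda(Q-\widehat P)-(\widehat\Lambda-\widehat\Lambda_0)|\le\tau_\ell/8$ to $\mathcal K$. Replace $c_j$ by $4\widehat\lambda/\tau_\ell$.

### 5.5 The SL-TR Algorithm

> **Algorithm 2: Switching Latent Test and Replay (SL-TR).**
>
> **Preliminary step.** Let $n=\lceil\sqrt T\rceil$. Wait $n$ rounds, then make $n$ probes. Keep the states $s$ for which the average of $\xi(s)$ exceeds $2B\sqrt{\log W/n}$. If only one is kept, pull its best arm from then on. Otherwise run the main loop on the kept states.
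>
> **Main loop.** Pull one arbitrary arm, then start the first epoch and block. At each block history $h$:
>
> 1. Test the nodes $(h,\ell)$ in order of increasing $\ell$. At the first flag, end the block, call Algorithm 1 and start a new epoch.
> 2. If there is no flag and $h$ is irregular, start a new block.
> 3. Otherwise play one round of $\psi$. Start a new block after $L$ rounds.

Play stops at time $T$. If a step cannot be carried out, for instance because $\mathcal K$ is empty, the learner plays arbitrarily from then on.

## 6 Theoretical Analysis

All proofs are in Appendix A. The two lemmas concern the main loop on an irreducible chain, under Assumption 4.1.

### 6.1 Analysis of the Estimation Procedure

**Lemma 6.1.** *With probability at least $1-\delta/5$, all of the following hold.*

1. *Every test is accurate, and $P\in\mathcal K$ in every epoch.*
2. *At most $J=\mathcal O(S^2\log W)$ calls of Algorithm 1 are completed.*
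3. *Each call uses at most $CB^4H^3L\theta^{-2}\log W$ rounds.*

The choice $\tau_\ell\propto\sqrt\ell$ serves two purposes. It makes the replay cost $\ell/\tau_\ell^2$ the same at every scale. It also makes the second-order errors, of size $\tau_\ell^2$ on each of $L/\ell$ intervals, add up to $\theta^2$ at every scale.

### 6.2 Analysis of the SL-TR Algorithm

Call a history *sound* if none of its prefixes, itself included, carries a bad node.

**Lemma 6.2.** *Condition on the past at the start of a block with $P\in\mathcal K$. Let $\vartheta=((z^*)^\gamma)_{|\gamma|\le k}$.*

1. *With probability at least $1-\delta/(5T)$, every exploitation round $t$ of the block with a sound history $h$ satisfies, for all arms,*
$$
\|\phi(h,a)\|_2\le4W^2,\qquad|\langle\phi(h,a),\vartheta\rangle-\langle\mu(a),b_t\rangle|\le2/T .
$$
2. *The block ends at a sound irregular history with probability at most $1/2$.*

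**Theorem 6.1.** *Suppose Assumption 4.1 holds. For every transition matrix and every initial law, with probability at least $1-\delta$, SL-TR satisfies*
$$
\mathfrak R(T)\le C\,\frac{S^{14}I^4H^3}{\sigma^4}\;\Gamma\,\sqrt T\,\log^4W,
\qquad
\Gamma=\min\Big\{e^{C\sqrt{\log S\,\log W}},\ (C\log W)^{S^2/2}\Big\}.
$$
*Its running time is bounded by a polynomial of absolute degree in $S$, $I$, $V$ and $T/\delta$.*

The next bound is a standard two-point argument, included to show that the exponent cannot be improved.

**Proposition 6.1.** *For every algorithm and every $T\ge2$, there is an instance with $S=I=2$, $\sigma=1$ and all transition probabilities at least $3/8$ on which $\mathbb E\,\mathfrak R(T)\ge\sqrt T/32$.*

### 6.3 Dependency on the Problem Parameters

The second expression for $\Gamma$ gives $\widetilde{\mathcal O}(\sqrt T)$ regret on every fixed instance. The first gives $\Gamma\le W^cS^{C/c}$ for all $c>0$ simultaneously. Taking $\delta=1/T$, the same algorithm therefore satisfies
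$$
\mathbb E\,\mathfrak R(T)\le\mathrm{poly}_c(S,I,H,1/\sigma)\;T^{1/2+c}\qquad\text{for every }c>0 .
$$

On the instances covered by Russo et al. (2024) we have $H\le\lceil1/\epsilon\rceil$. Our bound is then smaller than theirs once $T$ exceeds a polynomial in the parameters. It is not smaller at every horizon, because our polynomial factors are large. Small or zero entries of $P$ cost nothing in themselves, but states that are hard to reach increase $H$.

## 7 Discussion and Conclusions

Efficient learning of Switching Latent Bandits needs neither a minimum transition probability nor a $T^{2/3}$ rate. It suffices to control the sensitivity of the filter along the learner's own behaviour, which takes logarithmically many measurements.

The result is theoretical. We have not optimized the exponents and report no experiments. We leave open whether $\Gamma$ can be replaced by a polynomial in $S$ and $\log W$, and what the best dependence on $H$ is. Our benchmark is the belief-based oracle, and we make no claim about the optimal POMDP policy.

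## A Theoretical Results

### A.1 From First-Order Bounds to the Whole Expansion

Fix an epoch and a block policy $\psi$. For a matrix-valued function $A$ on words of a given length, define
$$
\|A\|_h=\max_s\sum_y\psi(y\mid h)\,\|e_s^\top A(y)\|_1 .
$$
For each arm $a$, the nonnegative diagonal matrices $G_{(a,r)}$ sum over $r$ to the identity. This has two consequences. First, if $F(yxy')=A(y)G_xA'_{hyx}(y')$, then
$$
\|F\|_h\le\|A\|_h\max_{y,x}\|A'_{hyx}\|_{hyx}. \tag{P.1}
$$
Second, for every complex $Q$ with unit row sums, summing over continuations $y'$ of any fixed length gives
$$
\sum_{y'}\psi(y'\mid hy)\,M^Q(yy')\mathbf 1=M^Q(y)\mathbf 1 . \tag{P.2}
$$

The learner tests only a few nodes, so other nodes may be bad. We neutralize them in the analysis. Let $\mathcal Z$ be a set of histories closed under extension. Put $Q_h=U$ if $h\in\mathcal Z$, and $Q_h=Q(z)$ otherwise. Define
$$
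\widetilde M_h(y;z)=Q_hG_{x_1}Q_{hx_1}\cdots G_{x_{\ell-1}}Q_{hy}.
$$
This equals $M^{Q(z)}(y)$ whenever $hy\notin\mathcal Z$. It satisfies (P.2), and it has norm one at $z=0$. A node $(h,\ell)$ is *covered* if it is not bad or if $h\in\mathcal Z$.

**Lemma A.1.** *Let $1\le R\le2d\rho$, let $z\in\mathbb C^d$ with $\|z\|_\infty\le R$, and put $\chi_\ell=2dR\tau_\ell$. At a node $(h,\ell)$, write $\widetilde M_h=A_0+A_1+A_2$, where $A_0$ is the constant part in $z$ and $A_1$ is the linear part.*

1. *If the node is covered, then $\|A_1\|_h\le\chi_\ell$.*
2. *If all nodes below it are covered, then $\|A_2\|_h\le2\chi_\ell^2\log_2\ell\le\chi_\ell$.*

*Proof.* Since $L\le T$, the choice of $\theta$ gives
$$
\chi_\ell\le\chi_L\le\frac1{250\,S\log_2T}, \tag{P.3}
$$
which implies the last inequality of part 2.

*Part 1.* If $h\in\mathcal Z$, then $A_1=0$. Otherwise the node is not bad, and it suffices to show that replacing $M$ by $\widetilde M$ does not increase any width.

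Words with $hy\notin\mathcal Z$ are unaffected. Group the other words by their shortest prefix $y'$ with $hy'\in\mathcal Z$. On such a group,
$$
e_s^\top\widetilde M_h(y'y'';z)=\varphi(z)\,g(y''),\qquad\varphi(z)=e_s^\top M^{Q(z)}(y')\mathbf 1 .
$$
Here the row vector $g(y'')$ does not depend on $z$, and $\sum_{y''}\psi(y''\mid hy')\|g(y'')\|_1=1$. The group therefore contributes $\psi(y'\mid h)|\partial_j\varphi(0)|$ to the new width. Differentiating (P.2) gives
$$
|\partial_j\varphi(0)|\le\sum_{y''}\psi(y''\mid hy')\,\|e_s^\top X_{E_j}(y'y'')\|_1 .
$$
So the group contributes no more than it did before. Summing over $j$ gives $\|A_1\|_h\le dR\cdot2\tau_\ell$.

*Part 2.* For $\ell=1$ we have $A_2=0$. At a node of length $2\ell$, the operator factors as $AG_xA'$, where $A$ and $A'$ belong to nodes of length $\ell$. Its part of degree at least two is
$$
A_2G_xA_0'+A_0G_xA_2'+(A_1+A_2)G_x(A_1'+A_2').
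$$
By (P.1), part 1 and induction, the norm of this part is at most
$$
4\chi_\ell^2\log_2\ell+4\chi_\ell^2=2\chi_{2\ell}^2\log_2(2\ell).\qquad\square
$$

### A.2 Proof of Lemma 6.1

*Simulations.* Nodes with $\ell>1$ are examined only after the exact test at $\ell=1$ has passed in the same epoch. At that point $\|E_j\|_{\max}\le1$ for all $j$. By (3), each simulated quantity is then the mean of a variable bounded by $4SL$. The number of these quantities and the inverses of their accuracies are polynomial in $W$. By Hoeffding's inequality, polynomially many samples make them all accurate with probability at least $1-\delta/20$.

For a node $(h,\ell)$, let $\mathcal Z$ consist of the histories that carry a bad node below $(h,\ell)$, together with their extensions. Let $\mathcal B=\{y:hy\in\mathcal Z\}$. If $\mathsf q_{h,\ell,s}(\mathcal B)>\tau_1/(4000SL)$, the descent misses $\mathcal B$ with probability at most $W^{-3}$. There are at most $T\log_2T$ descent steps. Outside a further event of probability $\delta/20$, every descent therefore ends with
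$$
\mathsf q_{h,\ell,s}(\mathcal B)\le\tau_1/(4000SL). \tag{P.4}
$$

*Replays.* In a trial, condition on the past and on the hidden state at the first probe. Then $\xi$ is independent of $(y,\xi')$, because the replayed policy ignores that probe. By (1), the mean of $\xi(s)$ is zero unless this state is $s$. If the state is $s$, the mean of $\langle\xi',v(y)\rangle$ is $\Lambda(M^P)$. Hence
$$
\xi_i(s)\big(\langle\xi_i',v(y_i)\rangle-\Lambda(M^P)\big)
$$
is a martingale difference, bounded by $2B^2$. For large $C_0$, Azuma's inequality bounds the modulus of its average by $\tau_\ell/(400H')$, except with probability $W^{-2}$. Whenever the replay stops, this gives $|\widehat\Lambda-\Lambda(M^P)|\le\tau_\ell/100$.

If $H'\ge H$, the first probe finds the chain in $s$ with conditional probability at least $1/(2H')$. By Azuma's inequality, the stopping condition then holds except with probability $W^{-2}$. At most $T$ batches of trials are started, so the total failure probability is below $\delta/10$. On the complementary event, a call stops at some $H'<2H$. A trial takes at most $H'+\ell\le2H'\ell$ rounds, and $\ell\tau_\ell^{-2}=L\theta^{-2}$. Summing over $H'$ proves claim 3.

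*Validity of the cuts.* Work on the events above, and assume inductively that $P\in\mathcal K$. At the final node of the descent, put
$$
F(y)=e_s^\top\big(M^P-M^{\widehat P}-X_{P-\widehat P}\big)(y).
$$
In the sums below, $\psi$ stands for $\psi(y\mid h)$. Outside $\mathcal B$ we have $\widetilde M=M$. Lemma A.1 with $R=1$ therefore gives
$$
\sum_{y\notin\mathcal B}\psi\,\|F(y)\|_1\le8d^2\tau_\ell^2\log_2T\le\tau_\ell/500 .
$$
By (3) and (P.4),
$$
\sum_{y\in\mathcal B}\psi\,\big(\|e_s^\top M^{\widehat P}(y)\|_1+\|e_s^\top X_{P-\widehat P}(y)\|_1\big)\le\tau_\ell/500 .
$$
Identity (P.2) gives $\sum_y\psi\,F(y)\mathbf 1=0$. Since $M^P\ge0$, the last two displays imply $\sum_{y\in\mathcal B}\psi\,\|e_s^\top M^P(y)\|_1\le2\tau_\ell/500$. Adding the three bounds,
$$
\big|\Lambda(M^P)-\Lambda(M^{\widehat P})-\lambda(P-\widehat P)\big|\le\sum_y\psi\,\|F(y)\|_1\le\tau_\ell/100 .
$$
The three estimation errors are each at most $\tau_\ell/100$, so
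$$
\big|\widehat\lambda(P-\widehat P)-(\widehat\Lambda-\widehat\Lambda_0)\big|\le\tau_\ell/25. \tag{P.5}
$$
Thus $P$ survives the cut. The new functional $4\widehat\lambda/\tau_\ell$ varies by at most one on the new polytope, as Section 5.1 requires. This proves claim 1.

*Number of cuts.* We have $\lambda(E_j)=w_{s,j}\ge\tau_\ell$, and so $\widehat\lambda(E_j)\ge0.99\,\tau_\ell$. Write the $c_j$ in the initial coordinates, where their determinant starts at one. A cut multiplies the determinant by $4\widehat\lambda(E_j)/\tau_\ell\ge2$. In particular, the functionals remain a basis.

By (P.1), $|\lambda(E)|\le\ell\max_s\|e_s^\top E\|_1$. Hence all coordinates of all $c_j$ have modulus at most $16L^{3/2}/\theta$. Hadamard's inequality bounds the determinant by $(16\sqrt d\,L^{3/2}/\theta)^d\le2^J$. This proves claim 2. $\square$

### A.3 Proof of Lemma 6.2

Let $\mathcal Z$ be the set of unsound histories, so that all nodes are covered. Take $R=2d\rho$, and note that
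$$
\sum_\gamma(\rho/R)^{|\gamma|}=\big(1-\tfrac1{2d}\big)^{-d}\le2. \tag{P.6}
$$
The conditional law of the state just before the block is at most $Su$ entrywise. Therefore
$$
\Pr(\text{the block reaches }h)\le S\,\psi(h)\,p_h(z^*). \tag{P.7}
$$

*Claim 1.* Fix $t\le L$ and split $t$ into decreasing powers of two. This factors the operator of the first $t$ transitions into at most $1+\log_2L$ node operators. By Lemma A.1, each has norm at most $1+2\chi_L$. By (P.1) and (P.3),
$$
\sum_{h\text{ sound},\,|h|=t-1}\psi(h)\,\|\alpha_h(z)\|_1\le2\qquad\text{whenever }\|z\|_\infty\le R .
$$
Cauchy's formula bounds the same sum for the coefficient $\alpha_{h,\gamma}$ by $2R^{-|\gamma|}$. Put $N_h=\sum_\gamma\rho^{|\gamma|}\|\alpha_{h,\gamma}\|_1$. By (P.6), $\sum_h\psi(h)N_h\le4$ over these histories. By (P.7) and a union bound over $t$, except with probability $4SL/W^2$, every sound history reached satisfies
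$$
N_h\le W^2p^*,\qquad\text{where }p^*=p_h(z^*).
$$

Fix such a history that is also regular, and fix an arm $a$. Let $\bar\alpha$ and $\bar p$ be the truncations of $\alpha_h$ and $p_h$ to degree $k$. Since $\rho^k\ge W^3$,
$$
\|\alpha_h(z^*)-\bar\alpha(z^*)\|_1\le\rho^{-k}N_h\le p^*/W. \tag{P.8}
$$
By (2), $|\bar p(z)-p_{h,0}|<p_{h,0}/2$ for $\|z\|_\infty\le\rho$. Together with (P.8), this gives $p^*\le2p_{h,0}$.

Hence $g=\bar\alpha\mu(a)/\bar p$ is holomorphic on that polydisc, with $|g|\le2N_h/p_{h,0}\le4W^2$. Its coefficients up to degree $k$ are $\phi(h,a)$. Parseval's identity on the unit torus gives $\|\phi(h,a)\|_2\le4W^2$. Cauchy's estimate for $\zeta\mapsto g(\zeta z^*)$ gives
$$
|g(z^*)-\langle\phi(h,a),\vartheta\rangle|\le4W^2\sum_{i>k}\rho^{-i}\le4/W .
$$

Let $b'=\alpha_h(z^*)/p^*$, the belief restarted from $u$, and let $f'=\langle\mu(a),b'\rangle$. Since $\alpha_h(z^*)(\mu(a)-f'\mathbf 1)=0$, inequality (P.8) gives
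$$
|g(z^*)-f'|=\frac{|(\bar\alpha-\alpha_h)(z^*)(\mu(a)-f'\mathbf 1)|}{\bar p(z^*)}\le2/W .
$$
The two errors add up to at most $1/T$.

The block opens with $m$ uniform pulls. By Lemma B.1 and Markov's inequality, $\|b_t-b'\|_1\le1/T$ in all its exploitation rounds, except with probability $2\sqrt{2S}\,LT/W^3$. The two failure probabilities sum to less than $\delta/(5T)$.

*Claim 2.* Let $\mathcal A$ be the set of sound irregular histories of length below $L$ that have no irregular proper prefix. No element of $\mathcal A$ extends another. Apply (P.2) to $\widetilde M$, and then Lemma A.1 at the node $(\emptyset,L)$. This gives
$$
\sum_{h\in\mathcal A}\psi(h)\,|p_h(z)-p_h(0)|\le2\chi_L\qquad\text{whenever }\|z\|_\infty\le R .
$$
Put $n_h=\sum_{\gamma\ne0}\rho^{|\gamma|}|p_{h,\gamma}|$. Cauchy's formula and (P.6) yield $\sum_{h\in\mathcal A}\psi(h)n_h\le2\chi_L$. An irregular history has $p_{h,0}\le2n_h$, and hence $p_h(z^*)\le3n_h$. By (P.7) and (P.3), the block reaches $\mathcal A$ with probability at most $6S\chi_L<1/2$. $\square$

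### A.4 Proof of Theorem 6.1

*Size of the parameters.* The choice $\rho=2$ gives $D\le(k+1)^d\le(C\log W)^{S^2}$. Alternatively, take the largest power of two not exceeding $e^{\sqrt{\log S\log W}}$. Then $k\le6\sqrt{\log W/\log S}+1$, and $\sqrt D\le S^k\le e^{7\sqrt{\log S\log W}}$. The minimizing choice therefore has
$$
\rho+\sqrt D\le\Gamma\le W^C .
$$
The regret bound is trivial if $\rho>\sqrt T$, so we may assume $L\le2\sqrt T/\rho$.

We first analyse the main loop on an irreducible chain. There are at most $T$ blocks. With probability at least $1-2\delta/5$, the conclusions of Lemma 6.1 hold, and claim 1 of Lemma 6.2 holds in every block. On this event, every history that passes its tests is sound.

*Rounds used by Algorithm 1.* There are at most
$$
(J+1)\,CB^4H^3L\theta^{-2}\log W\le CS^{14}I^4H^3\sigma^{-4}\rho\sqrt T\log^4W. \tag{P.9}
$$

*Opening rounds of blocks.* At most $n_1=T/L+J+2$ blocks end by completion, by a flag or at the horizon. Put $n=\lceil4n_1+8\log(10/\delta)\rceil$. If there are more than $n$ blocks, then at least $3n/4$ of the first $n$ end at sound irregular histories. By claim 2 of Lemma 6.2 and Azuma's inequality, this has probability at most $e^{-n/8}\le\delta/10$. Otherwise the opening rounds number at most
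$$
mn\le CS^9I^2\sigma^{-2}\big(\rho\sqrt T+S^2\log W\big)\log W. \tag{P.10}
$$

*Exploitation rounds.* All sums in this step run over these rounds. Let $\mathbb E_t$ denote expectation given the past, and let
$$
f_t(a)=\langle\mu(a),b_t\rangle,\qquad Z_t=(\widehat f_t(a_t)-r_t)^2-(f_t(a_t)-r_t)^2,\qquad v_t=\mathbb E_t\big(\widehat f_t(a_t)-f_t(a_t)\big)^2 .
$$
Apply Proposition B.1 in each epoch, with the comparator $\vartheta$ of Lemma 6.2. Since $\|\vartheta\|_2^2\le D$,
$$
\sum_tZ_t\le(J+1)D\big(1+\log(1+16TW^4)\big)+8\le CJD\log W .
$$
We have $|Z_t|\le1$, $\mathbb E_tZ_t=v_t$ and $\mathbb E_tZ_t^2\le4v_t$. It follows that $\mathbb E_te^{-Z_t/8}\le e^{-v_t/16}$. By Markov's inequality, with probability at least $1-\delta/10$,
$$
\sum_tv_t\le2\sum_tZ_t+16\log(10/\delta)\le CJD\log W .
$$
By Lemma B.2 and Azuma's inequality, except with probability $\delta/10$, the regret of these rounds is at most
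$$
\frac{3IT}\eta+\frac\eta2\sum_tv_t+\sqrt{T\log(10/\delta)}\le CS\sqrt{IDT}\,\log W. \tag{P.11}
$$
Each round has regret at most one. Adding (P.9)–(P.11) proves the bound for the main loop, with failure probability at most $7\delta/10$.

*General chains.* Let $n=\lceil\sqrt T\rceil$ and $\varepsilon_0=2B\sqrt{\log W/n}$. We may assume $n\ge CB^2H^2\log W$, since otherwise the claimed bound exceeds $T$. In particular, $2\varepsilon_0<1/(8H)$. Definition 4.1 and Azuma's inequality show that the following hold together with probability at least $1-1/W$:

- The chain enters a recurrent class during the first $n$ rounds.
- Every state of that class occupies at least a fraction $1/(8H)$ of the next $n$ rounds.
- Every probe average is within $\varepsilon_0$ of the corresponding occupation fraction.

Let $\mathcal G$ be the event that the kept states form a recurrent class containing $s_{2n+1}$. The three statements imply $\mathcal G$, so $\Pr(\mathcal G^c)\le1/W$.

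Conditionally on $\mathcal G$ and the first $2n$ observations, the remaining problem has an irreducible chain. Its parameters $S$, $H$ and $1/\sigma$ are no larger than the original ones. The bound above therefore holds for the beliefs $b_t^{\mathcal G}$ that also condition on $\mathcal G$. If the class has a single state, this regret is zero.

The probability of $\mathcal G^c$ given the observations before round $t$ is a nonnegative martingale with mean at most $1/W$. By the maximal inequality, it stays below $1/T$ except with probability $T/W$. In that case $\|b_t-b_t^{\mathcal G}\|_1\le2/T$ for all $t$. The reduction thus adds at most $2n+2$ to the regret, and the total failure probability is below $\delta$.

*Running time.* Evaluating $\psi$ requires linear algebra in dimension $D$ and arithmetic on truncated power series with $D\le W^C$ coefficients. A test evaluates $\psi$ polynomially many times, and $\psi$ itself runs no tests. Each restart of the descent at least halves $\ell$ and follows a single flag, so a descent uses polynomially many tests.

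By the slack in (P.5), the polytope $\mathcal K$ contains all stochastic matrices within $W^{-C}$ of $P$. The ellipsoid method therefore finds $\widehat P$ in polynomially many steps, and we stop it if it exceeds that number. $\square$

### A.5 Proof of Proposition 6.1

Let the reward be $\mathbb 1\{a_t=s_t\}$ and the initial law be uniform. Consider the two matrices whose rows all equal $(\frac12\pm g,\frac12\mp g)$, with $g=1/(8\sqrt T)$. The KL divergence between the two laws of the interaction is at most $16g^2T=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

In each round $t\ge2$, the best arms of the two instances differ and the gap is $2g$. The two error probabilities sum to at least $1/2$. One instance therefore has expected regret at least $(T-1)g/2\ge\sqrt T/32$. $\square$

## B Useful Lemmas

**Lemma B.1 (Forgetting after uniform pulls).** *Let $P$ be any stochastic matrix. Start two filters from laws $\nu$ and $\nu'$ with $\nu\le S\nu'$, where $\nu$ is the true law. Pull $m$ uniform arms and then follow any policy. For every $t>m$,*
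$$
\mathbb E\|b_t-b_t'\|_1\le2\sqrt{2S}\,W^{-3}.
$$

*Proof.* For vectors, put $\omega(v,v')=\sum_{s,s'}|v_sv'_{s'}-v_{s'}v'_s|$. Probability vectors satisfy
$$
\|b-b'\|_1\le\omega(b,b')\le\min\{2,\,2\|b-b'\|_1\}.
$$
For a matrix $A$, let $\omega(A)$ be the maximum of $\omega$ over pairs of rows. Expanding the $2\times2$ minors gives $\omega(vA,v'A)\le\frac12\omega(v,v')\,\omega(A)$.

Put $N(y)=\prod_i(G_{x_i}P/I)$ and $\kappa_n=\sum_{|y|=n}\sqrt{\omega(N(y))}$. The last inequality implies $\kappa_{n+n'}\le\kappa_n\kappa_{n'}$.

Write row $i$ of $N(y)$ as $p_ib_i$, where $b_i$ is a probability vector. Let $A_n=\sum_{i,j}\sum_{|y|=n}\sqrt{p_ip_j}$, so that $0\le A_n\le S^2$. By (1), the laws of the next arm and reward under $b_i$ and $b_j$ are at $\ell_1$ distance at least $\|b_i-b_j\|_1/B$. Two laws at $\ell_1$ distance $\Delta$ have Hellinger affinity at most $1-\Delta^2/8$. Hence
$$
A_n-A_{n+1}\ge\frac1{8B^2}\sum_{i,j}\sum_{|y|=n}\sqrt{p_ip_j}\,\|b_i-b_j\|_1^2 .
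$$
Let $n_0=\lceil512B^2S^8\rceil$. For some $n<n_0$, the left side is at most $S^2/n_0$. For this $n$, Hölder's inequality gives
$$
\kappa_n\le\sum_{i,j,y}\sqrt{2p_ip_j\|b_i-b_j\|_1}\le\big(32B^2S^8/n_0\big)^{1/4}\le1/2 .
$$
Thus $\kappa_{n'}\le W^{-3}$ for $n'=n\lceil3\log_2W\rceil\le m$.

For a word $y$ of length $n'$, let $p\le Sp'$ be its probabilities under the two starting laws, and let $b,b'$ be the resulting beliefs. Then
$$
p\,\|b-b'\|_1\le\sqrt{2S\,pp'\,\omega(b,b')}\le\sqrt{2S\,\omega(N(y))} .
$$
Summing over $y$ gives $\mathbb E\|b-b'\|_1\le\sqrt{2S}\,W^{-3}$.

Later play at most doubles this bound. Indeed, under any policy the two joint laws of the later observations and the current state are within $\|b-b'\|_1$ in $\ell_1$. The expected distance between conditional laws is at most twice the distance between the joint laws. $\square$

**Proposition B.1 (Vovk, 2001; Azoury and Warmuth, 2001).** *Let $r_t\in[0,1]$, and let $\phi_t\in\mathbb R^D$ satisfy $\|\phi_t\|_2\le X$. Predict*
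$$
\widehat f_t=\phi_t^\top\Big(\mathrm{Id}+\sum_{i\le t}\phi_i\phi_i^\top\Big)^{-1}\sum_{i<t}r_i\phi_i,
$$
*clipped to $[0,1]$. For every such sequence of length $n$ and every $\vartheta\in\mathbb R^D$,*
$$
\sum_t(\widehat f_t-r_t)^2\le\sum_t(\langle\phi_t,\vartheta\rangle-r_t)^2+\|\vartheta\|_2^2+D\log(1+nX^2/D).
$$

The cited bound is for the unclipped prediction. Clipping can only reduce the loss.

**Lemma B.2 (after Foster and Rakhlin, 2020).** *Let $p$ be the arm distribution that Section 5.2 builds from $\widehat f$. For every $f\in[0,1]^I$, with $v=\sum_ap(a)(\widehat f(a)-f(a))^2$,*
$$
\max_af(a)-\sum_ap(a)f(a)\le\frac{3I}\eta+\frac{\eta v}2 .
$$

*Proof.* Let $g(a)=\widehat f(\widehat a)-\widehat f(a)$, and let $a^*$ maximize $f$. The left side equals
$$
\sum_ap(a)g(a)+\sum_ap(a)\big(\widehat f(a)-f(a)\big)+\big(f(a^*)-\widehat f(a^*)-g(a^*)\big).
$$
The first term is at most $I/\eta$. By the AM–GM inequality, the second is at most $1/\eta+\eta v/4$, and the third is at most $1/(\eta p(a^*))-g(a^*)+\eta v/4$. The claim follows because $1/p(a)\le I+\eta g(a)$ for every arm. $\square$
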